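\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=0.95in,height=8.6in]{geometry}
\usepackage{hyperref}

\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\PP{\mathbb{P}}
\newcommand\tP{\tilde{\mathbb{P}}}
\newcommand\tE{\tilde{\mathbb{E}}}
\newcommand\e{\mathrm{e}}
\newcommand\Fy{\mathcal{F}^Y}
\newcommand\cG{\mathcal{G}}
\newcommand\cH{\mathcal{H}}
\newcommand\cL{\mathcal{L}}
\newcommand\Dt{\Delta t}
\newcommand\tDt{{t+\Delta t}}
\newcommand\hq{\hat{q}}
\newcommand\vth{\vartheta}
\newcommand\eps{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\pr}{pr}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assume}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}
\title[A Short Proof of Ludkovski's Error Bound]{A Short Proof of Ludkovski's Error Bound for Optimal Stopping Under Partial Information}
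\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Ludkovski's error bound for the algorithm that solves partially observed stopping problems by particle filtering and regression Monte Carlo. The setting is a diffusion model with bounded Lipschitz coefficients, a bounded reward and finitely many exercise dates, and the filter uses tree-based branching with a fixed period. We measure the regression error by way of the continuation value of the computed stopping rule. Two elementary inequalities then give a one-step recursion, which replaces the usual multi-period cashflow lemma and all projection arguments. The base of the exponential factor drops from $4$ to $2$. The regression classes may be arbitrary sets of square-integrable functions, and in that generality the base $2$ is optimal. The required particle estimate is also proved.
\end{abstract}

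\keywords{optimal stopping, particle filter, regression Monte Carlo, error propagation}
\maketitle

\section{Introduction}

On a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),\PP)$, let a hidden signal $X$ and an observation process $Y$, both multi-dimensional, satisfy
\begin{align}\label{eq:model}
dX_t=b(X_t)\,dt+\alpha(X_t)\,dU_t+\sigma(X_t)\,dW_t,\qquad dY_t=h(X_t)\,dt+dU_t,
\end{align}
with independent Wiener processes $U$ and $W$. A controller who sees only $Y$ chooses a stopping time $\tau\in\{0,\Dt,\ldots,T\}$ so as to maximize $\E[g(\tau,X_\tau,Y_\tau)]$.

Ludkovski \cite{Ludkovski} approximates the conditional law of $X$ by $n$ branching particles and applies the Longstaff--Schwartz regression \cite{LS} to the resulting process. Write $q_t$ for the true continuation value, $q^n_t$ for that of the particle problem, and $\hq_t$ for the estimate chosen from a regression class $\cH_t$. His main result \cite[Theorem 1]{Ludkovski} says that, at each exercise date $t<T$,
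\begin{align}\label{eq:target}
\|\hq_t-q_t\|_2\le 4^{(T-t)/\Dt}\max_{s\ge t}\Bigl\{\inf_{f\in\cH_s}\|f-q^n_s\|_2+\sqrt{\tE[\ell_s(\hq)]}\Bigr\}+\frac{C(T)(T-t)}{\Dt\,\sqrt n}\,\|g\|_{1,\infty}.
\end{align}
Here $\ell_s(\hq)$ is the centered regression loss, and expectations are taken under the reference measure of filtering theory.

The difficulty is that the regression does not aim at $q^n_t$. It aims at the continuation value $c_t$ of the rule already computed for the later dates, and so it inherits their errors. Following the convergence analysis of Cl\'ement, Lamberton and Protter \cite{CLP}, this effect has been controlled in two related ways. The first is (A) the \emph{convex analysis} of Egloff \cite{Egloff}, which \cite{Ludkovski} adapts. One splits the error into three terms and treats two of them by the geometry of projections. For the third, one proves by induction the cashflow lemma
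\begin{align}\label{eq:cashflow-lemma}
\|c_t-q^n_t\|_2\le\sum_{s>t}\|\hq_s-q^n_s\|_2 .
\end{align}
A second induction then resolves a recursion involving all later dates. The other approach is (B) the \emph{error propagation inequalities} of Zanger \cite{Zanger09,Zanger13,Zanger20}, which need no convexity but again involve sums over the later dates. More recent treatments, such as those of Belomestny and Schoenmakers \cite[Lemma 5]{BS} and Bayer, Redmann and Schoenmakers \cite{BRS}, still pass through \eqref{eq:cashflow-lemma}.

In this paper we track a different quantity, the length of the path from $q^n_t$ to $\hq_t$ through $c_t$:
\begin{align}\label{eq:e}
e_t\triangleq\|q^n_t-c_t\|_2+\|c_t-\hq_t\|_2 .
\end{align}
Let $\eps_t$ denote the expression in braces in \eqref{eq:target} at date $t$. The first leg of the path is at most $e_\tDt$, by a pointwise comparison. The second exceeds the first by at most $\eps_t$, by Pythagoras' theorem. Therefore
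$$e_t\le\eps_t+2e_\tDt ,$$
and this is the whole analysis of the regression step. It uses neither \eqref{eq:cashflow-lemma} nor any structure of $\cH_t$. For bounded Lipschitz coefficients, a bounded reward, and tree-based branching with a fixed period, we obtain \eqref{eq:target} with $2$ in place of $4$ and with $\sqrt{(T-t)/\Dt}$ in place of $(T-t)/\Dt$ in the last term.

\begin{rem}
The ingredients have precedents. Measuring local errors against $c_t$ and dispensing with convexity both appear in Zanger's work, and iterating our Lemma \ref{lem:stop} gives an inequality of his type. Judging a decision by the value of the policy actually followed is also the idea of the performance difference lemma \cite{KL}. The martingale used for the particle estimate is the standard one for Feynman--Kac models \cite{DelMoral}; see also \cite[Chapter 9]{BC}. Our contribution is the choice of \eqref{eq:e}, for which the estimates close after a single step.
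\end{rem}

Sections \ref{sec:problem} and \ref{sec:algorithm} set up the problem and the algorithm, and the latter includes the particle estimate. Section \ref{sec:errors} proves the error bound. Section \ref{sec:example} shows that its base cannot be lowered for general regression classes, and Section \ref{sec:conclusion} has closing comments.

\section{Optimization Problem}\label{sec:problem}

\subsection{Notation}
We write $x\vee y=\max(x,y)$ and $\mu f=\int f\,d\mu$. The filtration of $Y$ is $(\Fy_t)$. The norm $\|g\|_{1,\infty}$ in \eqref{eq:target} is the sum of the supremum norms of $g$ and of its first derivatives, so that $\|g\|_\infty\le\|g\|_{1,\infty}$.

\subsection{Filtering Model}
Let $Y_0=y_0$ be fixed and let $X_0\sim\xi_0$ be independent of $(U,W)$. The following assumption is in force throughout. It is weaker than Assumptions 1 and 2 of \cite{Ludkovski}.

\begin{assume}\label{as:model}
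The coefficients $b,\alpha,\sigma,h$ are bounded and Lipschitz. The reward $g$ is bounded and Borel measurable.
\end{assume}

Girsanov's theorem provides a reference measure $\tP$ under which $Y-y_0$ and $W$ are independent Wiener processes, independent of $X_0\sim\xi_0$. We have $d\PP=L_T\,d\tP$, where $L_0=1$ and
\begin{align}\label{eq:reference}
dX_t=(b-\alpha h)(X_t)\,dt+\alpha(X_t)\,dY_t+\sigma(X_t)\,dW_t,\qquad dL_t=L_t\,h(X_t)\cdot dY_t .
\end{align}
From now on we work under $\tP$, and $\|\cdot\|_2$ is the norm of $L^2(\tP)$. The unnormalized filter is $\rho_tf\triangleq\tE[L_tf(X_t)\,|\,\Fy_t]$.

\subsection{Continuation Values}
Under $\tP$ the controller maximizes $\tE[G_\tau]$, where $G_t\triangleq\rho_tg(t,\cdot,Y_t)$. The continuation values at the exercise dates $t<T$ are given by
\begin{align}\label{eq:q}
q_t=\tE[G_\tDt\vee q_\tDt\,|\,\Fy_t],
\end{align}
with the convention $q_T=G_T$.

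\section{The Algorithm}\label{sec:algorithm}

\subsection{Particle Filtering}\label{sec:particle}
The filter in \cite{Ludkovski} is that of Crisan \cite{Crisan}. Fix a branching period $\delta>0$. Start $n$ particles at independent positions $v_j(0)\sim\xi_0$ with weights $a_j(0)=1$. Between multiples of $\delta$, the pair $(v_j,a_j)$ follows the equations \eqref{eq:reference} for $(X,L)$, driven by the common $Y$ and by its own independent copy of $W$.

At each time $s=\delta,2\delta,\ldots$, let $A_s=\frac1n\sum_ja_j(s-)$. Particle $j$ is replaced by $o_j$ copies of weight one. Here $o_j$ is an unbiased random rounding of $a_j(s-)/A_s$ to an adjacent integer, and $\sum_jo_j=n$. The roundings are drawn with fresh randomness by the tree-based branching algorithm, which makes them pairwise nonpositively correlated \cite[Section 9.2.1, Proposition 9.3]{BC}. Thus, conditionally on $Y$ and on the earlier history of the particles,
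\begin{align}\label{eq:offspring}
\tE[o_j]=a_j(s-)/A_s,\qquad \Var(o_j)\le\tfrac14,\qquad \Cov(o_j,o_l)\le0\quad(j\ne l).
\end{align}
The approximate filter and reward are
$$
\rho^n_tf\triangleq\frac{\Lambda_t}{n}\sum_{j=1}^na_j(t)f(v_j(t)),\qquad
G^n_t\triangleq\rho^n_tg(t,\cdot,Y_t),\qquad\text{where }\Lambda_t\triangleq\prod_{0<i\delta\le t}A_{i\delta}.
$$

Let $\cG_t$ be generated by $\Fy_t$ and the auxiliary randomness used up to and including time $t$, and put $\tE_t=\tE[\,\cdot\,|\,\cG_t]$. The auxiliary randomness is independent of $Y$. Hence $Y$ remains a Wiener process for $(\cG_t)$, and \eqref{eq:q} also holds with $\tE_t$ in place of $\tE[\,\cdot\,|\,\Fy_t]$.

For the next estimate, \cite{Ludkovski} relies on \cite[Theorem 5]{Crisan}. As quoted there, that theorem concerns a deterministic test function and an error divided by $\rho_t1$. What is needed is the undivided error for the random function $g(t,\cdot,Y_t)$, so we supply a proof.

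\begin{prop}\label{prop:particle}
Put $\kappa=\sup_x|h(x)|^2$ and $C(T)=\bigl(8(1+T/\delta)\e^{\kappa T}\bigr)^{1/2}$. For the filter just described, all $n\ge1$ and all $t\le T$, the variables $G_t$ and $G^n_t$ are square integrable and
\begin{align}\label{eq:particle}
\|G^n_t-G_t\|_2\le C(T)\,\|g\|_\infty/\sqrt n .
\end{align}
\end{prop}

\begin{proof}
Let $m=\lfloor t/\delta\rfloor$. Splitting $g$ into positive and negative parts, it is enough to show that $\|G^n_t-G_t\|_2^2\le(2m+2)\e^{\kappa t}/n$ when $0\le g\le1$.

For $s\in\{0,\delta,\ldots,m\delta,t\}$, let $(X^{s,x},L^{s,x})$ solve \eqref{eq:reference} from $(x,1)$ at time $s$, and set
$$\psi_s(x)\triangleq\tE\bigl[L^{s,x}_t\,g(t,X^{s,x}_t,Y_t)\,\big|\,\Fy_T\bigr]\ge0 .$$
The equation for $(X,\log L)$ has Lipschitz coefficients. Its solution over each of the finitely many intervals is therefore a measurable function of the starting point and of the increments of $(Y,W)$. We take the version of $\psi_s$ obtained by composing these functions and integrating out $W$.

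A weight $a$ that runs from the value $1$ at time $s$ without branching satisfies $\tE_s[a(u)^2]\le\e^{\kappa(u-s)}$, because $a^2\exp(-\int|h|^2)$ is the stochastic exponential of $2\int h\cdot dY$. Jensen's inequality and successive conditioning give
\begin{align}\label{eq:moments}
\tE[\Lambda_s^2]\le\e^{\kappa s},\qquad
\tE\bigl[(\Lambda_{s-}a_j(s-))^2\bigr]\le\e^{\kappa s},\qquad
\tE_s[\psi_s(x)^2]\le\e^{\kappa(t-s)} .
\end{align}
The last bound also holds for $\cG_s$-measurable $x$, since the later increments of $Y$ are independent of $\cG_s$.

Now condition on $\Fy_T$, which fixes every $\psi_s$, and reveal the particle system one step at a time along the sequence
$$
G_t=\xi_0\psi_0,\quad \rho^n_0\psi_0,\quad \rho^n_{\delta-}\psi_\delta,\quad \rho^n_\delta\psi_\delta,\quad\ldots,\quad \rho^n_{m\delta}\psi_{m\delta},\quad \rho^n_t\psi_t=G^n_t .
$$
Its terms are square integrable by \eqref{eq:moments}. There are $2m+2$ steps, of which the last is omitted if $t=m\delta$. A step is the initial draw, a motion ending at a time $s$, or a branching at a time $s$. The new term is then the sum over $j$ of, respectively,
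$$
\tfrac1n\,\psi_0(v_j(0)),\qquad
\tfrac1n\,\Lambda_{s-}a_j(s-)\,\psi_s(v_j(s-)),\qquad
\tfrac1n\,o_j\Lambda_s\,\psi_s(v_j(s-)).
$$
In the first two cases the summands are conditionally independent, and by Fubini's theorem the conditional mean of their sum is the preceding term. In the third case \eqref{eq:offspring} shows that the mean is again the preceding term and, as $\psi_s\ge0$, that the covariances are nonpositive. So the sequence is a martingale, and the conditional variance of each step is at most the sum of those of its $n$ summands.

The expected conditional variance of one summand is at most $n^{-2}\tE[w^2\psi_s(x)^2]$, where $x$ is the particle's position and $w$ is $1$, $\Lambda_{s-}a_j(s-)$ or $\Lambda_s$. Both $x$ and $w$ are $\cG_s$-measurable, so \eqref{eq:moments} bounds this by $n^{-2}\e^{\kappa t}$. Martingale increments are orthogonal, and summing over particles and steps finishes the proof.
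\end{proof}

\subsection{Regression Monte Carlo}\label{sec:regression}
The continuation values of the particle problem are
\begin{align}\label{eq:qn}
q^n_t=\tE_t[G^n_\tDt\vee q^n_\tDt],\qquad q^n_T=G^n_T .
\end{align}
At each exercise date $t<T$, let $\cH_t$ be a nonempty class of square-integrable functions of $(\rho^n_t,Y_t)$, viewed as a subset of $L^2(\cG_t)$. Thresholds $\hq_t\in\cH_t$ define cashflows by
\begin{align}\label{eq:cashflow}
\vth_t=G^n_t\,1_{\{\hq_t\le G^n_t\}}+\vth_\tDt\,1_{\{\hq_t>G^n_t\}},\qquad \vth_T=\hq_T=G^n_T .
\end{align}
Working backwards, the algorithm chooses $\hq_t$ by a least-squares fit to $\vth_\tDt$ on $N$ simulated paths. As in \cite{Egloff}, we hold this training sample fixed and evaluate the fitted functions on an independent path. The quality of the fit is measured by the excess loss
\begin{align}\label{eq:loss}
\cL_t\triangleq\|\hq_t-\vth_\tDt\|_2^2-\inf_{f\in\cH_t}\|f-\vth_\tDt\|_2^2\ \ge0 .
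\end{align}
In \cite{Ludkovski}, $\cH_t$ is a finite-dimensional linear space and the centered loss is
$$\ell_t(\hq)=|\hq_t-\vth_\tDt|^2-\bigl|\pr_{\cH_t}\tE_t[\vth_\tDt]-\vth_\tDt\bigr|^2 .$$
The orthogonal projection appearing here attains the infimum in \eqref{eq:loss}, so in that case $\cL_t=\tE[\ell_t(\hq)]$.

\section{Error Analysis}\label{sec:errors}

All times in this section are exercise dates. For $t<T$, define
$$
c_t\triangleq\tE_t[\vth_\tDt],\qquad
\eps_t\triangleq\inf_{f\in\cH_t}\|f-q^n_t\|_2+\sqrt{\cL_t},
$$
and put $c_T=G^n_T$. Recall that $e_t=\|q^n_t-c_t\|_2+\|c_t-\hq_t\|_2$, so $e_T=0$. We bound the two terms of $e_t$ in turn.

\begin{lemma}\label{lem:stop}
For $t<T$ we have $\|q^n_t-c_t\|_2\le e_\tDt$.
\end{lemma}

\begin{proof}
Let $s=t+\Dt$. By \eqref{eq:cashflow}, $\tE_s[\vth_s]$ equals $G^n_s$ if $\hq_s\le G^n_s$, and $c_s$ otherwise. It can differ from $G^n_s\vee c_s$ only when $G^n_s$ lies between $c_s$ and $\hq_s$, and the gap is then $|c_s-G^n_s|\le|c_s-\hq_s|$. Hence
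$$\bigl|G^n_s\vee q^n_s-\tE_s[\vth_s]\bigr|\le|q^n_s-c_s|+|c_s-\hq_s| .$$
Applying $\tE_t$ to the difference on the left gives $q^n_t-c_t$, and $\tE_t$ is a contraction on $L^2$.
\end{proof}

\begin{lemma}\label{lem:fit}
For $t<T$ we have $\|c_t-\hq_t\|_2\le\eps_t+\|q^n_t-c_t\|_2$.
\end{lemma}

\begin{proof}
Every $f\in L^2(\cG_t)$ satisfies $\|f-\vth_\tDt\|_2^2=\|f-c_t\|_2^2+\|c_t-\vth_\tDt\|_2^2$. Thus \eqref{eq:loss} reads
$$\|\hq_t-c_t\|_2^2=\cL_t+\inf_{f\in\cH_t}\|f-c_t\|_2^2 .$$
Now use $\sqrt{x+y}\le\sqrt x+\sqrt y$ and $\|f-c_t\|_2\le\|f-q^n_t\|_2+\|q^n_t-c_t\|_2$.
\end{proof}

These two inequalities give the main result.

\begin{thm}\label{thm:main}
Under Assumption \ref{as:model}, consider the filter of Section \ref{sec:particle} and any thresholds $\hq_s\in\cH_s\subseteq L^2(\cG_s)$, $s<T$. Let $t<T$ be an exercise date and $k=(T-t)/\Dt$. With the constant $C(T)$ of Proposition \ref{prop:particle}, which depends only on $T$, $\delta$ and $\sup|h|$,
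\begin{align}\label{eq:main}
\|\hq_t-q_t\|_2\le\sum_{i=0}^{k-1}2^i\,\eps_{t+i\Dt}+C(T)\sqrt{\frac kn}\;\|g\|_\infty .
\end{align}
In particular, \eqref{eq:target} holds in the setting of \cite{Ludkovski}.
\end{thm}

\begin{proof}
By Lemmas \ref{lem:fit} and \ref{lem:stop},
$$e_t\le\eps_t+2\|q^n_t-c_t\|_2\le\eps_t+2e_\tDt .$$
Since $e_T=0$, it follows that $\|\hq_t-q^n_t\|_2\le e_t\le\sum_{i=0}^{k-1}2^i\eps_{t+i\Dt}$.

Next, subtract \eqref{eq:q} from \eqref{eq:qn} and use $|x\vee y-x'\vee y'|^2\le|x-x'|^2+|y-y'|^2$ to get
$$\|q^n_t-q_t\|_2^2\le\|G^n_\tDt-G_\tDt\|_2^2+\|q^n_\tDt-q_\tDt\|_2^2 .$$
When $t+\Dt=T$ the last term can be omitted, since the two maxima are then $G^n_T$ and $G_T$. So \eqref{eq:particle} gives $\|q^n_t-q_t\|_2^2\le k\,C(T)^2\|g\|_\infty^2/n$, and the triangle inequality proves \eqref{eq:main}.

Finally, \eqref{eq:target} follows from $\sum_{i<k}2^i\le4^k$, $\sqrt k\le k$ and $\|g\|_\infty\le\|g\|_{1,\infty}$.
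\end{proof}

\begin{rem}
The bound \eqref{eq:main} holds for every training sample. If the mean square on the left is also taken over that sample, Minkowski's inequality gives the same bound with each $\cL_s$ replaced by its mean. Both readings of the expectations in \eqref{eq:target} are therefore covered.
\end{rem}

\begin{rem}
The joint law of the offspring numbers enters this section only through \eqref{eq:particle}, which is also the input used in the proof of \cite[Lemma 1]{Ludkovski}. The theorem thus holds for any other branching rule that satisfies \eqref{eq:particle}, with the corresponding constant.
\end{rem}

\section{Example}\label{sec:example}

Let $\Dt=1$, let $T$ be an integer, and take $h=0$. Let the reward depend only on time, with $g(T)=0$ and $g(T-k)=-2^{k-1}$ for $1\le k\le T$. All weights equal one, so $G^n_t=G_t=g(t)$ and $q^n_t=q_t=0$. Choose the classes of constants
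$$\cH_{T-1}=\{-1\},\qquad \cH_{T-k}=\{0,-2^{k-1}\}\quad(k\ge2),$$
and the thresholds $\hq_t=g(t)$. The rule \eqref{eq:cashflow} always stops at once, so $\vth_t=g(t)$.

For $k\ge2$ the regression target $\vth_{T-k+1}=-2^{k-2}$ is equidistant from the two elements of $\cH_{T-k}$. Every $\hq_t$ is therefore an exact least-squares minimizer. It follows that $\eps_{T-1}=1$ and that all earlier $\eps_t$ vanish. On the other hand $|\hq_{T-k}-q_{T-k}|=2^{k-1}$, which equals the sum in \eqref{eq:main}. Letting $n\to\infty$ shows that the base $2$ cannot be lowered in Theorem \ref{thm:main}. These classes are not convex, and we make no claim of optimality for linear ones.

\section{Conclusion}\label{sec:conclusion}

Given the particle estimate, the error bound of \cite{Ludkovski} reduces to the recursion $e_t\le\eps_t+2e_\tDt$ and the Lipschitz property of the maximum. Like the original theorem, the result leaves the excess losses $\cL_t$ as terms of the bound. Estimating them in terms of the number $N$ of paths is a separate statistical question, studied for fully observed problems in \cite{Egloff,Zanger20}.

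\begin{thebibliography}{99}

\bibitem{BC} A.~Bain and D.~Crisan. \emph{Fundamentals of Stochastic Filtering}. Springer, New York, 2009.

\bibitem{BRS} C.~Bayer, M.~Redmann, and J.~Schoenmakers. Dynamic programming for optimal stopping via pseudo-regression. arXiv:1808.04725, 2018.

\bibitem{BS} D.~Belomestny and J.~Schoenmakers. Optimal stopping of McKean--Vlasov diffusions via regression on particle systems. arXiv:1806.09483, 2018.

\bibitem{CLP} E.~Cl\'ement, D.~Lamberton, and P.~Protter. An analysis of a least squares regression method for American option pricing. \emph{Finance Stoch.}, 6:449--471, 2002.

\bibitem{Crisan} D.~Crisan. Particle approximations for a class of stochastic partial differential equations. \emph{Appl. Math. Optim.}, 54:293--314, 2006.

\bibitem{DelMoral} P.~Del Moral. \emph{Feynman--Kac Formulae: Genealogical and Interacting Particle Systems with Applications}. Springer, New York, 2004.

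\bibitem{Egloff} D.~Egloff. Monte Carlo algorithms for optimal stopping and statistical learning. \emph{Ann. Appl. Probab.}, 15:1396--1432, 2005.

\bibitem{KL} S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. In \emph{Proceedings of the 19th International Conference on Machine Learning}, pages 267--274, 2002.

\bibitem{LS} F.~A. Longstaff and E.~S. Schwartz. Valuing American options by simulation: a simple least-squares approach. \emph{Rev. Financ. Stud.}, 14:113--147, 2001.

\bibitem{Ludkovski} M.~Ludkovski. A simulation approach to optimal stopping under partial information. arXiv:0902.2518, 2009.

\bibitem{Zanger09} D.~Z. Zanger. Convergence of a least-squares Monte Carlo algorithm for bounded approximating sets. \emph{Appl. Math. Finance}, 16:123--150, 2009.

\bibitem{Zanger13} D.~Z. Zanger. Quantitative error estimates for a least-squares Monte Carlo algorithm for American option pricing. \emph{Finance Stoch.}, 17:503--534, 2013.

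\bibitem{Zanger20} D.~Z. Zanger. General error estimates for the Longstaff--Schwartz least-squares Monte Carlo algorithm. \emph{Math. Oper. Res.}, 45:923--946, 2020.

\end{thebibliography}

\end{document}
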